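# KIRKMAN POLYTOPES AND THE CLASSIFICATION OF SIMPLICIAL EQUIDECOMPOSABLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

## Introduction

A polytope of *class* $(d,n)$ is a $d$-dimensional convex polytope with $n$ facets, where $d\ge2$, and $v(\cdot)$ counts vertices. A *Kirkman pair* $(P,F)$ consists of a simple polytope $P$ and a facet $F$ that meets all other facets of $P$. Then $P$ is a *Kirkman polytope based on* $F$, and $P\sim F$ denotes the part of $P$ outside $F$. A simple polytope $F$ is *K-specific* if $v(P)$ is the same for all Kirkman polytopes based on it. These terms come from Klee [11]. A *triangulation* of a polytope is understood to use no new vertices, and a polytope is *equidecomposable* if its triangulations all have the same numbers of faces of each dimension. For Gale transforms, duality and neighborly polytopes, see Grünbaum [7].

The Kirkman polytopes based on $F$ correspond to the regular triangulations of the simplicial polytope dual to $F$. They also correspond to the right-hand sides of a linear program with a fixed constraint matrix. In that language, K-specificity says that all nondegenerate right-hand sides give the same number of feasible bases. Kirkman polytopes have recently returned to linear programming as the rock extensions of Kaibel and Kukharenko [10].

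Klee's bounds on vertices were extended to faces of all dimensions by Billera and Lee [4]. We take up the questions in the second half of his paper. There he found three kinds of K-specific polytopes: simplices, projective cubes, and duals of even-dimensional neighborly polytopes. He proved that there are no others when $d=3$. Bayer [3] later showed that each minimal Radon partition of the vertices of an equidecomposable polytope has two parts of equal size, and the converse is proved in [5, Section 8.5]. That criterion does not reveal which polytopes satisfy it. The subclasses of weakly neighborly and totally splittable polytopes are studied in [3] and [9]. Our main result determines all simplicial equidecomposable polytopes, and all K-specific polytopes, in every dimension.

One construction is needed. Write a polytope $G$ with $m$ facets as the set of nonnegative points of a flat in $R^m$, with one coordinate for each facet. Let $G^{(c)}$ be the set of nonnegative $m$-by-$c$ matrices whose vector of row sums belongs to $G$. This is the result of wedging [12] $c-1$ times over every facet, a special case of the multiwedge of [2].

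**THEOREM 1.** *A simple polytope $F$ of class $(d,n)$ is K-specific if and only if it is projectively equivalent to one of the following:*

(i) *a simplex;*

(ii) *a product of $m\ge2$ simplices, all of the same dimension $c-1\ge1$;*

(iii) *a polytope $G^{(c)}$, where $c\ge1$, $k\ge1$, and $G$ is a simple $2k$-polytope with $m\ge2k+2$ facets, each $k$ of which have a common point.*

*In cases* (ii) *and* (iii), *with $k=0$ in case* (ii), *we have $n=cm$, $d=(c-1)m+2k$, and*

$$v(F)=c^{\,m-2k}\frac{m}{m-k}\binom{m-k}{k},\qquad v(P\sim F)=c^{\,m-2k-1}\binom{m-k-1}{k}$$

*for every Kirkman polytope $P$ based on $F$.*

Thus each odd dimension has only finitely many K-specific combinatorial types. The first example that is neither a product of simplices nor dual to a neighborly polytope is the 7-dimensional $G^{(2)}$ with $G$ a pentagon.

More is true: off the list, every face number that could vary does vary.

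**THEOREM 2.** *Let $F$ be a simple polytope of class $(d,n)$, and let $\mu$ be the least number of its facets that have no common point. If $F$ is listed in Theorem 1, all Kirkman polytopes based on $F$ have the same numbers of faces of each dimension. Otherwise, for $0\le i\le d$, they all have the same number of $i$-faces if and only if $i>d+1-\mu$.*

Without the assumption of simpliciality, the list still describes the faces that carry the smallest nonfaces.

**THEOREM 3.** *Let $Q$ be any polytope other than a simplex. Call a set of its vertices a nonface if it is not the vertex set of a face, and let $\mu$ be the least cardinality of a nonface. All triangulations of $Q$ have the same number of $(\mu-1)$-simplices if and only if, for each nonface of cardinality $\mu$, the smallest face containing it is polar to a projective image of a polytope of type* (ii) *or* (iii).

**COROLLARY 1.** *A simplicial polytope is equidecomposable if and only if its polar is listed in Theorem 1.*

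**COROLLARY 2.** *All triangulations of a polytope have the same number of edges if and only if the smallest face containing any two vertices is an edge, a polygon, or a projective image of a regular cross-polytope.*

We do not classify the nonsimplicial equidecomposable polytopes, which include all Lawrence polytopes [3].

A Kirkman pair is *equiangular* if $F$ makes the same dihedral angle with all other facets of $P$. Such pairs occur in Mattheiss's vertex enumeration algorithm [13]. Klee asked whether his maxima for Kirkman pairs decrease under this restriction, and called that the main open question about the algorithm's extreme behavior. He also expected that not all combinatorial types have equiangular realizations in dimensions above three. Both matters are settled here. Put

$$\gamma(d,n)=\binom{n-[(d+1)/2]}{n-d}+\binom{n-[(d+2)/2]}{n-d}.$$

**THEOREM 4.** *For $2\le d<n$, the maxima over equiangular Kirkman pairs of class $(d+1,n+1)$ are the same as those over all Kirkman pairs of that class, namely:*

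| function | maximum |
|---|---|
| $v(F)$ | $\gamma(d,n)$ |
| $v(P)$ | $\gamma(d+1,n+1)$ |
| $v(P\sim F)$ | $\gamma(d+1,n)+d-n$ |
| $v(P\sim F)/v(F)$ | $\dfrac{\gamma(d+1,n)+d-n}{(n-d)(d-1)+2}$ |

**THEOREM 5.** *For each $d\ge3$, some Kirkman polytope of class $(d+1,2d+3)$ is not combinatorially equivalent to any equiangular one.*

**COROLLARY 3.** *Among all polytopes of class $(d,n)$, the maximum number of interior vertices of the medial axis is exactly $\gamma(d+1,n)+d-n$.*

For $d=3$ this number is $\binom{n-2}{2}$, and the quadratic order of growth was known from Held [8]. The corollary is an analogue of Seidel's exact bounds for Voronoi diagrams [15].

Section 1 translates the classification problem into one about vectors, and section 2 solves that problem. Theorems 1–3 follow in section 3. Equiangular pairs are treated in section 4.

## 1. Gale vectors and feasible bases

The methods of this section are standard (compare [5, Chapter 5]). Let $g_1,\dots,g_n$ be a list of vectors spanning $R^r$, where $r\ge1$, and put $d=n-r-1$. The entries of the list are its *members*, and repetitions are counted.

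In sections 1–3, all hyperplanes in $R^r$, including those bounding halfspaces, pass through the origin. A hyperplane is *spanned* if it is the linear hull of the members in it. It is *balanced* if its two open sides contain equally many members. A point is *generic* if it lies in no spanned hyperplane.

A set of members is *acyclic* if some linear functional is positive on all of them. By Gordan's theorem, this means that no nontrivial nonnegative combination of them is zero. A hyperplane is acyclic if the set of members in it is acyclic.

Let $\mu$ be the least number of members in an open halfspace. A hyperplane that is not spanned can be turned about the members in it until it first meets another member, and this adds no member to either open side. Hence

$$\text{some spanned hyperplane has exactly }\mu\text{ members on one side.}\tag{1}$$

For generic $b$, let $N_j(b)$ be the number of sets of $n-j$ members whose positive hull contains $b$. In particular, $N_{d+1}(b)$ counts the feasible bases of the system $\sum y_ig_i=b$, $y\ge0$.

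**LEMMA 1.** *If all spanned hyperplanes are balanced, each $N_j$ is constant. If some spanned hyperplane has $h$ members on one side and $h'>h$ on the other, then $N_j$ is nonconstant for $h\le j\le d+1$.*

*Proof.* Let $H$ be a spanned hyperplane with $h$ and $h'$ members on its sides, and let $b_0\in H$ lie in no other spanned hyperplane. Let $b$ and $b'$ be close to $b_0$ on the respective sides. The positive hull of a set $S$ contains $b$ but not $b'$ precisely when $b_0\in\operatorname{pos}(S\cap H)$ and $S$ has members on the first side but none on the second. Therefore

$$N_j(b)-N_j(b')=\sum_T\left[\binom{h}{n-j-|T|}-\binom{h'}{n-j-|T|}\right],$$

where $T$ ranges over the sets of members in $H$ with $b_0\in\operatorname{pos}T$. Any two generic points are joined by a path that meets spanned hyperplanes only at such points $b_0$. This proves the first assertion.

If $h<h'$, no term is positive, and a term is negative when $1\le n-j-|T|\le h'$. Choose $b_0$ in the positive hull of the members in $H$. Then $|T|$ takes every value from $r-1$ to $n-h-h'$. This range meets $[n-j-h',\,n-j-1]$ whenever $h\le j\le d+1$. ∎

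Now let $F$ be a simple polytope of class $(d,n)$ other than a simplex, and put $r=n-d-1$. Using the linear forms that define its facets as coordinates, we identify the cone over $F$ with

$$\Big\{y\in R^n:\ y\ge0,\ \sum y_ig_i=0\Big\}\tag{2}$$

for vectors $g_i$ that positively span $R^r$. These *Gale vectors* form a Gale transform of the polar of $F$. They determine $F$ up to projective equivalence, and they may be multiplied by arbitrary positive scalars.

Simplicity says that the coordinates vanishing at a nonzero point of (2) are independent on the linear hull of (2). Equivalently, the members in the support of that point span $R^r$. Thus simplicity amounts to the condition that

$$\text{every hyperplane is acyclic.}\tag{3}$$

Conversely, every positively spanning list with property (3) defines a simple $d$-polytope, on which each coordinate that vanishes somewhere defines its own facet. For any such list,

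$$\mu\text{ is the least number of coordinates that cannot vanish together on }F.\tag{4}$$

Indeed, a set $I$ of coordinates cannot vanish together precisely when the members outside $I$ are acyclic. In that case $I$ contains all members of some open halfspace. In the other direction, (3) allows any hyperplane to be tilted so that the members in it pass to a prescribed side. So the members outside an open halfspace are acyclic.

For generic $b$, the list $g_1,\dots,g_n,-b$ again satisfies (3). Hence

$$\Big\{(y,y_0)\ge0:\ \sum y_ig_i=y_0b\Big\}$$

is the cone over a Kirkman polytope $P_b$ with base $F$, given by $y_0=0$. Conversely, take facet coordinates on the cone over any Kirkman polytope based on $F$. They satisfy equations of this form for some $b$. Since the polytope is simple, $b$ can be made generic without changing its combinatorial type.

The faces of $P_b$ not contained in $F$ are determined by their supports, and so

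$$P_b\text{ has exactly }N_j(b)\text{ faces of dimension }d+1-j\text{ not contained in }F.\tag{5}$$

## 2. Tight hyperplanes

Call a spanned hyperplane *tight* if one of its open sides contains exactly $\mu$ members. A *ray of the list* is a ray from the origin that carries a member. The following rigidity statement is the core of the classification.

**PROPOSITION 1.** *Suppose that a list of nonzero vectors spans $R^r$, that $\mu\ge1$, and that*

(a) *every tight hyperplane is balanced;*

(b) *some tight hyperplane is acyclic.*

*Then every spanned hyperplane is tight, any $r$ rays of the list are linearly independent, and all rays carry the same number of members.*

*Proof.* We use induction on $r$. When $r=1$, each of the two rays carries $\mu$ members.

Suppose $r=2$. An acyclic tight line $H$ has all its members, say $c$ of them, on one ray. Turn $H$ counterclockwise until it reaches the next spanned line $H_1$. The intermediate lines have $\mu$ members on one side and $\mu+c$ on the other. One ray of $H_1$ lies in the side with $\mu$ members. That ray carries no member, since otherwise a side of $H_1$ would contain fewer than $\mu$. Hence $H_1$ is tight, and by (a) its other ray carries exactly $c$ members. Continuing, we reach every spanned line, and the conclusions follow.

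From now on $r\ge3$. A ray of the list is *good* if it is an extreme ray of the cone generated by the members in some acyclic tight hyperplane. Otherwise it is *bad*. Good rays exist by (b). We shall show that bad rays do not.

*Projection along a good ray.* Let $p$ be a good ray, and let $H$ be a hyperplane that shows it to be good. As $H$ is acyclic, no member lies on $-p$. Project the members not on $p$ to the quotient of $R^r$ by the line of $p$.

Halfspaces and spanned hyperplanes of the quotient correspond to halfspaces bounded through $p$ and spanned hyperplanes containing $p$. The projected list therefore has the same $\mu$, attained by the image of $H$, and it satisfies (a). Since $p$ is extreme, some functional on $H$ vanishes on $p$ and is positive on the other members in $H$. Thus (b) holds as well. By induction:

- every spanned hyperplane through $p$ is tight;
- any $r-1$ rays of the projected list are independent, and in particular no two are opposite;
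- each projected ray carries the same number $c_p$ of members.

Let $q\ne p$ be a ray of the list. In the plane spanned by $p$ and $q$, the members not on $p$ lie on one side of the line of $p$. So the members in this plane generate a pointed cone, whose edges are $p$ and another ray $p'$.

We claim that $p'$ is good. Choose $r-2$ projected rays, including the image of $q$. They span a hyperplane containing no further projected ray, and its inverse image $H'$ is tight. By independence, some functional on $H'$ vanishes on the plane of $p$ and $q$ and is positive on all other members in $H'$. Hence $H'$ is acyclic, and the cone with edges $p$ and $p'$ is a face of the cone generated by its members. The claim follows.

If $q$ is itself good, the same reasoning applied to $q$ shows that $q$ is an edge of the plane cone, so $q=p'$. Consequently the good rays other than $p$ correspond bijectively to the rays of the projected list. Let $N$ be the number of good rays. The projected list positively spans $R^{r-1}$, so $N\ge r+1$. Furthermore,

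$$\text{any }r\text{ good rays are linearly independent,}\tag{6}$$

$$\text{if }q\text{ is bad and }p\text{ is good, then }q\text{ is strictly between }p\text{ and another good ray.}\tag{7}$$

Here "strictly between" means in the relative interior of the positive hull.

*Multiplicities.* Counting the members outside a spanned hyperplane through $p$ gives
$$2\mu=(N-r+1)c_p .$$
Hence $c_p$ has a value $c$ that is independent of $p$. The number of members on $p$ is then $w=n-(N-1)c$, also independent of $p$. It follows that exactly $c-w$ members lie strictly between any two good rays.

If there are no bad rays, all three conclusions have now been proved. Assume that there is one. Then $c>w$ by (7), and so

$$\text{there is a bad ray strictly between any two good rays.}\tag{8}$$

*The case $r\ge4$.* A bad ray $q$ is strictly between two good rays $p_1,p_1'$. Take a third good ray $p_2$. By (7), $q$ is also strictly between $p_2$ and a good ray $p_2'$. No three good rays are coplanar, so these four rays are distinct. Their two planes share $q$, so they span at most three dimensions. This contradicts (6).

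*The case $r=3$.* We apply Euler's formula to an arrangement of circles, in the tradition of Melchior [14] and of the work on magic configurations in [1].

Identify rays with unit vectors, and consider the $N\ge4$ great circles $p^\perp$ on the unit sphere, for good $p$. By (6), no three are concurrent. If the arrangement has $\nu$ vertices, it has $2\nu$ edges and $\nu+2$ regions. Each region is a convex spherical polygon with at least three sides. Put

$$\sigma(x)=\sum_{p\ \text{good}}\operatorname{sign}\langle p,x\rangle .$$

A plane through two good rays is balanced, and the projected rays all have multiplicity $c$. So the plane has equally many good rays on its two sides. Thus $\sigma=0$ at every vertex.

Call a region *neutral* if $\sigma=0$ on it. Of the four regions at a vertex on $p^\perp$ and $p'^\perp$, exactly two are neutral, namely those on which $\langle p,\cdot\rangle$ and $\langle p',\cdot\rangle$ have opposite signs. Call a side of a region, lying in $p^\perp$, *positive* or *negative* according to the sign of $\langle p,\cdot\rangle$ on the region. Then the sides of a neutral region alternate in sign.

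We show that a neutral region $R$ has at least six sides. Let $x$ be a corner of $R$, on the circles $p^\perp$ and $p'^\perp$. By (8) there is a bad ray $q=\alpha p+\beta p'$ with $\alpha,\beta>0$. Near $x$,

$$\langle q,\cdot\rangle\text{ is negative on the positive side of }R\text{ and positive on the negative side.}\tag{9}$$

So $q^\perp$ enters the interior of $R$ at $x$, and it leaves $R$ at a point $x'$ of some circle $p_1^\perp$. By (7), $q$ is strictly between $p_1$ and a good ray $p_1'$. Hence $x'$ lies on $p_1'^\perp$ too. It is therefore a corner of $R$, and (9) holds near $x'$ as well.

The points $x$ and $x'$ divide the boundary of $R$ into two arcs. The function $\langle q,\cdot\rangle$ is positive on one arc and negative on the other. By (9), the first arc begins and ends with negative sides, and the second with positive sides. By alternation, each arc has an odd number of sides. Neither is a single side, because the chord from $x$ to $x'$ passes through the interior of $R$. Thus $R$ has at least six sides.

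The neutral regions have $2\nu$ corners altogether, and so do the other regions. The number of regions is therefore at most

$$\frac{2\nu}{6}+\frac{2\nu}{3}=\nu<\nu+2 .$$

This contradiction completes the proof. ∎

## 3. K-specificity and equidecomposability

The cone over $G^{(c)}$ consists of the nonnegative matrices whose row sums lie in the cone over $G$. So Gale vectors of $G^{(c)}$ are obtained by repeating those of $G$, each $c$ times. The same description covers type (ii) if $G$ is the single point $(1,\dots,1)\in R^m$. Its Gale vectors are $m$ vectors that span $R^{m-1}$ and sum to zero.

**PROPOSITION 2.** *A list that satisfies the hypotheses of Proposition 1, with $\mu\ge2$, is a list of Gale vectors of a polytope of type* (ii) *or* (iii), *and $\mu=c(k+1)$. Conversely, for the Gale vectors of these polytopes every spanned hyperplane is balanced.*

*Proof.* By Proposition 1, after rescaling, the list consists of vectors $u_1,\dots,u_m$, each taken $c$ times, any $r$ of which are independent. Each spanned hyperplane contains $r-1$ of the $u_i$ and has $k+1=\mu/c$ of them on each side. Thus $m=r+2k+1\ge2k+2$.

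The $u_i$ positively span $R^r$ and satisfy (3), so they define a simple polytope $G$ of dimension $2k$. By (4), any $k$ coordinates vanish together on $G$. If $k\ge1$, we have type (iii). If $k=0$, then $c=\mu\ge2$ and the $u_i$ can be scaled to have sum zero, which gives type (ii).

Conversely, let $G$ be as in (iii), or let it be the point just described, with $k=0$. By (4), each open halfspace contains at least $k+1$ of its $m$ Gale vectors. A spanned hyperplane contains at least $r-1=m-2k-2$ of them. It must therefore have exactly $k+1$ on each side. Repetition preserves balance. ∎

*Proof of Theorems 1 and 2.* Every Kirkman polytope based on a simplex is a simplex. For types (ii) and (iii), Proposition 2, Lemma 1 and (5) show that all face numbers of $P$ are determined by $F$.

Suppose that $F$ is not listed. By (4), the two meanings of $\mu$ agree, and $2\le\mu\le d+1$. By (1) and (3), the Gale vectors are nonzero and satisfy (b). Proposition 2 shows that they cannot satisfy (a). So some spanned hyperplane has $\mu$ members on one side and more on the other.

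By Lemma 1 and (5), the number of $(d+1-j)$-faces of $P$ is nonconstant for $\mu\le j\le d+1$. Taking $j=d+1$, we see that $F$ is not K-specific. For $j<\mu$, any $j$ facets of $P$ have a common point, so the number of $(d+1-j)$-faces is always $\binom{n+1}{j}$.

It remains to count vertices. A vertex of $G^{(c)}$ is specified by a vertex of $G$ and one of $c$ columns for each of its $m-2k$ positive coordinates. Also $v(G)=\frac m{m-k}\binom{m-k}k$ [11, Proposition 2]. This gives $v(F)$.

The wedge over $F$ with a facet $F_i$ as its foot is a Kirkman polytope with $v(P\sim F)=v(F)-v(F_i)$. Average over $i$, using $\sum v(F_i)=d\,v(F)$. The result is
$$v(P\sim F)=\frac{n-d}{n}\,v(F),$$
which is the stated formula. ∎

For the statements about triangulations we use three known facts. Let $g_1,\dots,g_n$ be a Gale transform of the vertices of an arbitrary polytope $Q$ other than a simplex.

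(A) The minimal Radon partitions of the vertices correspond to the spanned hyperplanes, the two parts being indexed by the two open sides [7, Section 5.4].

(B) For generic $b$, the complements of the index sets whose positive hull contains $b$ are the simplices of a regular triangulation of $Q$. That triangulation thus has $N_j(b)$ simplices with $j$ vertices [5, Section 5.4].

(C) If every minimal Radon partition has two parts of equal size, then all triangulations of $Q$, regular or not, have the same face numbers [5, Section 8.5].

*Proof of Corollary 1.* If a simplicial polytope is equidecomposable, its polar is K-specific by (B) and (5). The converse follows from Proposition 2, (A) and (C). ∎

*Proof of Theorem 3.* Each part of a minimal Radon partition is a nonface, and every nonface contains such a part. So by (A) and (1), $\mu$ agrees with the number defined from the Gale transform. The nonfaces of cardinality $\mu$ are exactly the parts of that size.

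Suppose that the number of $(\mu-1)$-simplices is constant. By (B) and Lemma 1, every minimal Radon partition with a part of size $\mu$ has both parts of size $\mu$. Let $\{S,S'\}$ be such a partition, and let $E$ be the smallest face containing $S$. The relative interiors of the convex hulls of $S$ and $S'$ meet, so $S'\subset E$.

Now take a Gale transform of $E$. The Radon partitions of $E$ are Radon partitions of $Q$, so this list has the same $\mu$ and satisfies (a). Consider the tight hyperplane belonging to $\{S,S'\}$. A nontrivial nonnegative dependence among the members in it would define a proper face of $E$ containing $S$. Hence the hyperplane is acyclic, and in particular no member is zero. Proposition 2 shows that $E$ has the asserted form.

Conversely, suppose that all these faces $E$ have that form. In a triangulation of $Q$, each $(\mu-1)$-simplex is either a face of $Q$ or has its relative interior in the relative interior of exactly one such $E$. Each $E$ is simplicial and, by Corollary 1, equidecomposable. So the number of $(\mu-1)$-simplices interior to it does not depend on the triangulation. ∎

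Corollary 2 is trivial when all pairs of vertices form edges. Otherwise it is the case $\mu=2$ of Theorem 3. The equation $c(k+1)=2$ leaves only $(c,k)=(1,1)$ and $(2,0)$, which give polygons and cubes.

## 4. Equiangular pairs and medial axes

Up to affine equivalence, the equiangular pairs are the Kirkman pairs of the form

$$P=\{(x,y)\in R^d\times R:\ \langle a_i,x\rangle+y\le b_i\ \ (1\le i\le n),\ \ y\ge0\},\qquad |a_i|=1,\tag{10}$$

with base $y=0$ [11, Proposition 5]. For any polytope $F$ with irredundant inequalities $\langle a_i,x\rangle\le b_i$, the upper boundary of (10) is the graph of the distance to the boundary of $F$. The *interior vertices of the medial axis* of $F$ are the projections of the vertices of (10) with $y>0$.

We shall repeatedly use the fact that small changes in the facet inequalities of a simple polytope, or of the cone over it, preserve its combinatorial type.

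Let $\Pi_j$ be the space of real polynomials of degree at most $j$, and fix $t_1<\dots<t_n$.

**LEMMA 2.** *Let $\lambda$ be a linear functional on $\Pi_{d+1}$ such that the inequalities $f(t_i)\ge0$ and $\lambda(f)\ge0$ define the cone over a Kirkman polytope of class $(d+1,n+1)$ with base $\lambda=0$. Suppose that $\lambda$ vanishes on $\rho\,\Pi_2$ for some $\rho\in\Pi_{d-1}$ that is positive at all $t_i$. Then the pair is combinatorially equivalent to an equiangular pair.*

*Proof.* Put $\tau=L(t-t_2)$ and

$$e_0=\rho(1+\tau^2),\qquad e_1=\rho(1-\tau^2),\qquad e_2=2\rho\tau .$$

The points $(e_1/e_0,\,e_2/e_0)(t_i)$ lie on the unit circle. For large $L$, the first three surround the origin. So some combination of all $n$ points with positive weights $\kappa_i$ is zero.

Extend $e_0,e_1,e_2$ to a basis $e_0,\dots,e_d$ of $\ker\lambda$, and put $a_i=(e_1/e_0,\dots,e_d/e_0)(t_i)$. After subtracting multiples of $e_0$ from $e_3,\dots,e_d$, we have $\sum\kappa_ia_i=0$. The $a_i$ span $R^d$ because the cone is pointed, and hence they span it positively.

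Choose $e$ with $\lambda(e)=1$, and write $f=ze_0-\sum_{j\ge1}x_je_j+se$. With $\eta_i=(e/e_0)(t_i)$, the cone becomes

$$\langle a_i,x\rangle\le z+\eta_is,\qquad s\ge0 .$$

Let $a_i^\delta$ be obtained from $a_i$ by multiplying its last $d-2$ coordinates by $\delta>0$. Then $|a_i^\delta|\to1$ as $\delta\to0$. For small $\delta$ and large $M$, the system

$$\langle a_i,x\rangle\le|a_i^\delta|\,(z+\eta_is),\qquad s\ge z/M$$

therefore has the same combinatorial type. Rescale the last $d-2$ coordinates of $x$, and put $y=Ms-z$ and $\hat a_i=a_i^\delta/|a_i^\delta|$. The system becomes

$$\langle\hat a_i,x\rangle+y\le(M+\eta_i)s,\qquad y\ge0 .$$

The $\hat a_i$ span positively and $M+\eta_i>0$, so $s>0$ at every nonzero solution. The section $s=1$ has the form (10). ∎

*Proof of Theorem 4.* By [11, Corollary 2], the tabulated values are the maxima over all Kirkman pairs. We need only attain them.

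First take $t_{n+1}>t_n$, $\lambda(f)=f(t_{n+1})$ and $\rho=(t_{n+1}-t)^{d-1}$. Then $P$ is dual to a cyclic polytope. So is its base, which consists of the products $(t_{n+1}-t)h$ with $h\in\Pi_d$ nonnegative at $t_1,\dots,t_n$. Lemma 2 gives an equiangular pair with $v(P)=\gamma(d+1,n+1)$ and $v(F)=\gamma(d,n)$. This also disposes of $n=d+1$, where $P$ must be a simplex.

Now let $n\ge d+2$. The inequalities $f(t_i)\ge0$ alone define the cone over a dual cyclic $(d+1)$-polytope $D$ with $\gamma(d+1,n)$ vertices. For $1\le j\le d-1$, choose $\xi_j$ very close to $t_j$, on the side for which $(-1)^{d-1-j}(t_j-\xi_j)>0$. Put

$$\rho(t)=\prod_{j<d}(t-\xi_j),\qquad \omega(t)=\prod_{j<d}(t-t_j),\qquad \lambda(f)=\sum_{j<d}f(\xi_j).$$

Then $\rho$ is positive at every $t_i$, $\omega$ is negative at every $\xi_j$, and $\lambda$ vanishes on $\rho\,\Pi_2$.

Let $f$ represent a vertex of $D$. If $f$ is nonzero at one of $t_1,\dots,t_{d-1}$, then $\lambda(f)>0$, since the $\xi_j$ are close to these points. Otherwise $f$ is a positive multiple of one of

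$$\omega(t)(t-t_i)(t-t_{i+1})\quad(d\le i<n),\qquad\qquad \omega(t)(t-t_d)(t_n-t).$$

The functional $\lambda$ is negative on the first $n-d$ of these and positive on the last.

So the inequality $\lambda\ge0$ cuts exactly $n-d$ vertices from $D$, and its boundary passes through no vertex. The removed vertices form an induced path in the graph of $D$. Every facet of $D$ contains one of them. Every facet also contains a retained vertex, because its graph has a cycle. The result is therefore a Kirkman pair, with

$$v(P\sim F)=\gamma(d+1,n)-(n-d),$$
$$v(F)=(n-d)(d+1)-2(n-d-1)=(n-d)(d-1)+2 .$$

Lemma 2 makes it equiangular, and it attains the last two maxima. ∎

*Proof of Corollary 3.* Theorem 4 shows that the value is attained. For an arbitrary $F$ of class $(d,n)$, a small generic change of the $b_i$ makes (10) a Kirkman polytope of class $(d+1,n+1)$. Each original vertex with $y>0$ has a new vertex near it, so the number of such vertices does not decrease. The upper bound in Theorem 4 then applies. ∎

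Mattheiss conjectured that $v(P\sim F)<v(F)$ for the pairs (10); see [11, section 4]. Theorem 4 shows that this fails in every dimension $d\ge3$ for all large $n$, and it gives the exact factor by which it can fail.

*Proof of Theorem 5.* Consider the polytope

$$x_0+\dots+x_d=1,\qquad y\ge0,\qquad x_i+y\le\tfrac23,\qquad x_i\ge0\qquad(0\le i\le d).$$

Let $A_i$ be the facet $x_i+y=\frac23$ and $B_i$ the facet $x_i=0$. The facet $F$ given by $y=0$ is a $d$-simplex with all its vertices truncated. The highest point is a simple vertex lying on all the $A_i$, and $A_i\cap B_i=\emptyset$.

Perturb the coefficients of $y$ slightly so that the polytope becomes simple. The result is a Kirkman polytope $P$ that retains these properties. In particular, $F$ is its only base. The minimal families of facets that have no common point in $F$ are

$$\{A_i,A_j\}\ \ (i\ne j),\qquad \{A_i,B_i\},\qquad \{B_l:l\ne i\}.\tag{11}$$

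Suppose that $P$ has a realization of the form (10). Let $\hat P$ be the unbounded polyhedron obtained by dropping the condition $y\ge0$. After a small perturbation, with the $a_i$ kept on the unit sphere, we may assume that any $d$ of the $a_i$ are linearly independent, that any $d+1$ are affinely independent, and that $\hat P$ is simple. Then $\hat P$ has no horizontal edge and no vertex with $y=0$. Each of its facets is unbounded below, since the $i$th facet recedes in the direction $(a_i,-1)$.

We claim that $\hat P$ has no vertex with $y<0$. Otherwise let $z$ be a highest such vertex. Each edge at $z$ leaves exactly one of the $d+1$ facets through $z$. Let $J$ be the family of those facets left by ascending edges.

The intersection of the facets in $J$ has $z$ as its highest point, so it misses $P$. Each ascending edge crosses $y=0$, at a vertex of $F$ that lies on all facets through $z$ except the one it leaves. Hence $J$ is one of the families (11). None is possible:

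- The facets $A_i$ and $A_j$ meet in $P$.
- If $J=\{A_i,B_i\}$, the two ascending edges give adjacent vertices of $F$, one on $A_i$ and one on $B_i$. But in the original coordinates, every neighbor in $F$ of a vertex with $x_i=\frac23$ has $x_i\ge\frac13$.
- If $|J|=d$, the one remaining facet through $z$ has $z$ as its lowest point, whereas it is unbounded below.

This proves the claim.

All sections of $\hat P$ at heights $y\le0$ therefore have the combinatorial type of $F$. After division by $|y|$, their inequalities tend, as $y\to-\infty$, to those of the simple polytope $\{x:\langle a_i,x\rangle\le1\}$. That polytope thus has the type of $F$. Its polar $\operatorname{con}\{a_i\}$ is inscribed in a sphere and has the type of a $d$-simplex stacked on all $d+1$ facets.

However, a stacked polytope is inscribable only if every node of its dual tree has degree at most three (Gonska and Ziegler [6, Theorem 1]; the instance needed for $d=3$ is due to Steinitz [16]). Here the central node has degree $d+1\ge4$, a contradiction. ∎
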